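# Consistency of Information Criteria for Factor Models: A Short Proof under Two Additional Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a corrected form of Choi and Jeong's (2012) consistency theorem for likelihood-based information criteria in factor models. The proof rests on two elementary inequalities and uses no limit theory for the estimated factors, loadings or weights. A correction is unavoidable: under Bai and Ng's (2002) assumptions alone the theorem is false, and BIC can overfit even with independent Gaussian errors. We keep the original estimator and penalty conditions and add two requirements. One bounds the spectral norm of the errors, and the other limits the collapse of estimated variances toward zero. Both are also necessary for the theorem's conclusion when the error variances are uniformly well behaved, the number of reweighting steps is fixed and some candidate model is too large.

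**Keywords**: Factor model, Bayesian information criterion, Hannan–Quinn criterion, consistency, Heywood case

# 1 Introduction

Factor models summarize a large panel by a few common series, whose number must be chosen from the data. Bai and Ng (2002) do this by penalizing the pooled residual variance from principal components. Onatski (2010) and Ahn and Horenstein (2013) use differences and ratios of eigenvalues. Because the pooled variance is a sum of eigenvalues, criteria built on it can be analyzed by eigenvalue inequalities, as in Gagliardini *et al.* (2019). Bai and Ng (2020) simplify the underlying theory of principal components.

Choi and Jeong (2012, 2019) derive criteria from a Gaussian likelihood in which each series has its own variance. Fit is measured by a sum of $N$ log variances computed from reweighted principal components, and this sum is not a function of eigenvalues. Their main theoretical result states that two conditions on the penalty imply consistency under Assumptions A–D of Bai and Ng (2002). Their proof, the only one known to us, draws on Bai and Ng's Lemmas 2–4 and the proofs of those lemmas. Nguyen and Hirose (2026) prove consistency of BIC for a different likelihood with a fixed number of series. All our comparisons concern Section 4 and Appendix III of Choi and Jeong's 2012 draft; we have not examined the full text of the journal version.

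The first aim of this paper is a short, self-contained consistency proof. Reweighting can only lower the criterion, so the weights need no analysis. Moreover, no rank-$r$ fit can improve much on the principal component fit at the true number of factors, even if only the series it improves are counted. These two facts yield one inequality that handles both underfitting and overfitting.

The second aim is to settle what can be proved. We do not prove the theorem under Assumptions A–D alone, because that statement is false. We add a bound on the spectral norm of the errors and a bound on small estimated variances. In the regular setting of Theorem 2, the original conclusion holds if and only if both bounds do.

Sections 2 and 3 define the estimator and the criteria. Section 4 states the theorems, Section 5 gives one positive example and two counterexamples, and Section 6 concludes. The entire consistency proof is in Appendix I. Appendices II and III serve only to justify the added conditions.

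Limits are taken along a sequence with $N,T\to\infty$, and "w.p.a.1" means with probability approaching one. The spectral norm, Frobenius norm and $j$-th largest singular value of $A$ are $\|A\|$, $\|A\|_F$ and $s_j(A)$. We write $y^+=\max\{y,0\}$. All projections are orthogonal.

# 2 The model, notation and feasible estimation

The $T\times N$ data matrix is
$$X=F\Lambda'+\mathcal E,$$
where $F$ and $\Lambda$ have $r^o\ge1$ columns, with rows $F_t'$ and $\lambda_i'$. Let $x_i$ and $e_i=(e_{i1},\dots,e_{iT})'$ be the columns of $X$ and $\mathcal E$, and put $s_j=s_j(X)$. For a constant $K$, Bai and Ng's (2002) assumptions are the following.

**A.** $E\|F_t\|^4<\infty$, and $F'F/T$ has a positive definite probability limit.

**B.** The loadings are nonrandom, $\|\lambda_i\|\le K$, and $\Lambda'\Lambda/N$ has a positive definite limit.

**C.** The errors satisfy:

1. $Ee_{it}=0$ and $Ee_{it}^8\le K$.
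2. $\gamma_{st}=N^{-1}\sum_iE(e_{is}e_{it})$ obeys $\gamma_{ss}\le K$ and $\sum_{s,t}|\gamma_{st}|\le KT$.
3. $|E(e_{it}e_{jt})|\le\tau_{ij}$ with $\sum_{i,j}\tau_{ij}\le KN$.
4. $\sum_{i,j,s,t}|E(e_{it}e_{js})|\le KNT$.
5. $E|\sum_ie_{is}e_{it}-N\gamma_{st}|^4\le KN^2$.

**D.** $E\|F'\mathcal E\|_F^2\le KNT$.

For a projection $P$ on $\mathbb R^T$, define
$$v_i(P)=\frac1T\|(I-P)x_i\|^2,\qquad L(P)=T\sum_{i=1}^N\ln v_i(P).$$
In this notation, Choi and Jeong's estimator with $r$ factors is computed as follows.

Step 1: Let $\ddot P_r$ project onto the $r$ leading eigenvectors of $XX'$, and put $\ddot\sigma_i^2(r)=v_i(\ddot P_r)$.

Step 2: Given the current projection $P$, let $W=\operatorname{diag}[1/v_i(P)]$. Replace $P$ by the projection $P^*$ onto the $r$ leading eigenvectors of $XWX'$. Do this $m\ge1$ times.

Step 3: Call the final projection $\hat P_r$, and put $\hat\sigma_{fi}^2(r)=v_i(\hat P_r)$.

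The variance estimates are taken to be positive, as the weights and logarithms require.

# 3 Model selection criteria

Fix $r_{\max}\ge r^o$, and let $\hat r$ minimize
$$MSC(r)=L(\hat P_r)+g(r,N,T)$$
over $r\le r_{\max}$. Call the penalty $g$ *admissible* if

(i) $\ [g(r^o,N,T)-g(r,N,T)]/(NT)\to0$ for $r<r^o$;

(ii) $\ [g(r,N,T)-g(r^o,N,T)]/(N+T)\to\infty$ for $r>r^o$.

These are Choi and Jeong's conditions. Their normalization in (ii) is $\max\{N,T\}$, which has the same order as $N+T$.

$BIC$ and the Hannan–Quinn criterion $HQ_c$ use $g=\kappa\,[r(N+T)+N]$, with $\kappa=\ln(NT)$ and $\kappa=c\ln\ln(NT)$, $c>0$, respectively. Such a penalty is admissible when $\kappa\to\infty$ and $\kappa/\min\{N,T\}\to0$. Hence $BIC$ is admissible if $\ln N/T$ and $\ln T/N$ tend to zero, and $HQ_c$ is admissible if $\ln\ln N/T$ and $\ln\ln T/N$ do. The AIC and corrected AIC penalties have increments $O(N+T)$ and violate (ii).

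# 4 Consistency

## 4.1 Sufficient conditions

We add two conditions to Assumptions A–D.

**Condition E.** $\|\mathcal E\|^2=O_p(N+T)$.

**Condition H.** For some constant $\epsilon>0$ and every $r\le r_{\max}$,
$$H(r)=T\sum_{i=1}^N\left(\ln\frac{\epsilon}{\hat\sigma_{fi}^2(r)}\right)^+=O_p(N+T).$$

Condition E is standard (see, for example, Moon and Weidner, 2015). Condition H limits what are known as Heywood cases, in which an estimated variance collapses. It holds, in particular, if the estimated variances exceed a positive constant w.p.a.1.

**Theorem 1** *Under Assumptions A–D and Conditions E and H, $\Pr(\hat r=r^o)\to1$ for every admissible penalty.*

No further restriction is placed on $N/T$ or on $m$. The proof also covers the variant in which a constant $\epsilon>0$ is added to every variance estimate in Steps 1–3: read $v_i+\epsilon$ for $v_i$ throughout Appendix I. For that variant, Condition H holds automatically.

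## 4.2 Necessity

Let $P_F$ project onto the columns of $F$. The following regularity assumption is used only for the converse.

**Assumption V.** There are constants $0<a\le b$ and nonrandom $\sigma_i^2\in[a,b]$ such that $\max_i|v_i(P_F)-\sigma_i^2|\xrightarrow{p}0$ and, w.p.a.1, $\max_i\|x_i\|^2/T\le b$.

**Theorem 2** *Let Assumptions A–D and V hold, let $m$ be fixed, and let $r_{\max}>r^o$. Then $\Pr(\hat r=r^o)\to1$ for every admissible penalty if and only if Conditions E and H hold.*

In this setting, Theorem 1 therefore covers every case in which the original conclusion is true.

## 4.3 Relation to earlier arguments

Counterparts of both conditions are implicit in Choi and Jeong's proof. It takes the first-step variance estimates to have positive limits and divides by the smallest final estimate at $r^o$. It also invokes Lemma 4 of Bai and Ng (2002), which needs an eigenvalue bound like Condition E. That need is not our observation; see Bai and Ng (2006) and Amengual and Watson (2007).

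Their inequalities (III.2) and (III.3) extract a common factor from a sum whose terms may have either sign. Lemma I.2 avoids this difficulty by bounding the terms of one sign separately.

Both of our lemmas have antecedents. Lemma I.1 is the usual monotonicity of iterated generalized least squares (Oberhofer and Kmenta, 1974). Bounding the gain from overfitting by a rank times a squared spectral norm is familiar for pooled least squares (Bunea *et al.*, 2011; Moon and Weidner, 2015). Our contribution is to apply that bound series by series and to combine it with monotonicity.

# 5 Three Gaussian examples

Let $r^o=1$, $m=1$ and $r_{\max}\ge2$. Set $\lambda_1=0$ and $\lambda_i=1$ for $i\ge2$. Let all $F_t$, $z_t$ and $\eta_{it}$ be independent $N(0,1)$ variables.

**Proposition 1** *Assumptions A–D and V hold, and the penalties of $BIC$ and $HQ_c$ are admissible, in each of the following designs.*

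*(a) $e_{it}=\eta_{it}$, and $N/T\to\rho\in(0,\infty)$.*

*(b) $e_{it}=\eta_{it}+z_t$ if $i$ is a perfect square, $e_{it}=\eta_{it}$ otherwise, and $T=N$.*

*(c) $e_{1t}=\sqrt2\,\eta_{1t}$, $e_{it}=\eta_{it}$ for $i\ge2$, and $T=N^3$.*

*In (a), Conditions E and H hold, so both criteria are consistent. In (b), Condition E fails. In (c), Condition E holds and Condition H fails. In (b) and (c), both criteria satisfy $MSC(2)<MSC(1)$ w.p.a.1.*

Design (c) belongs to the Gaussian model from which the criteria were derived. There the second principal component nearly reproduces the first series. Reweighting then drives the estimated variance of that series down to $O_p(N^{-6})$, and the gain in fit exceeds the $BIC$ penalty.

# 6 Summary and remarks

Under Conditions E and H, Choi and Jeong's consistency theorem follows from two deterministic inequalities. Without additional conditions it is false, and in the setting of Theorem 2 these two are exactly what it requires.

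The necessity result concerns the class of all admissible penalties, so a particular heavy penalty may tolerate mild violations. Condition H involves the estimator, and for the unmodified estimator we have verified it from primitive assumptions only in design (a). Adding a positive constant to the variance estimates removes the need to verify it.

# 7 Appendix I: Proof of Theorem 1

We use two textbook facts (Horn and Johnson, 1991).

- *Ky Fan's principle.* Among projections of rank $r$, $\|PA\|_F^2$ has maximum $\sum_{j\le r}s_j(A)^2$, attained by projecting onto the $r$ leading eigenvectors of $AA'$.
- *Weyl's inequality.* $s_{j+k-1}(A+B)\le s_j(A)+s_k(B)$.

**Lemma I.1** $L(\hat P_r)\le L(\ddot P_r)$.

**Proof:** By Ky Fan's principle applied to $XW^{1/2}$, the projection $P^*$ of Step 2 minimizes $\sum_iv_i(\cdot)/v_i(P)$, which equals $N$ at $P$. Since $\ln y\le y-1$,
$$L(P^*)-L(P)\le T\sum_i\left(\frac{v_i(P^*)}{v_i(P)}-1\right)\le0.\qquad\blacksquare$$

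**Lemma I.2** *For every projection $P$ of rank $r$,*
$$T\sum_i\big(v_i(\ddot P_{r^o})-v_i(P)\big)^+\le r\|\mathcal E\|^2.$$

**Proof:** Let $Q$ project onto the sum of the ranges of $P$ and $\ddot P_{r^o}$. Then $v_i(Q)$ exceeds neither $v_i(P)$ nor $v_i(\ddot P_{r^o})$, so the left-hand side is at most
$$T\sum_i\big(v_i(\ddot P_{r^o})-v_i(Q)\big)=\|(Q-\ddot P_{r^o})X\|_F^2.$$
The projection $Q-\ddot P_{r^o}$ has rank at most $r$ and annihilates the $r^o$ leading eigenvectors of $XX'$. The last quantity is therefore at most $rs_{r^o+1}^2$, and $s_{r^o+1}\le\|\mathcal E\|$ by Weyl's inequality. ∎

**Proof of Theorem 1:** It suffices to show that $MSC(r)>MSC(r^o)$ w.p.a.1 for each $r\ne r^o$. Put
$$u_i=\max\{v_i(\hat P_r),\epsilon\},\qquad d_i=u_i-v_i(\ddot P_{r^o}),$$
so that $L(\hat P_r)=T\sum_i\ln u_i-H(r)$. Lemma I.1 at $r^o$ and the inequality $\ln(u/v)\ge(u-v)/u$ give the first line below. Lemma I.2, applied to the negative $d_i$, gives the second:
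$$
\begin{aligned}
L(\hat P_r)-L(\hat P_{r^o})&\ge T\sum_i\frac{d_i}{u_i}-H(r)\\
&\ge T\sum_i\frac{d_i^+}{u_i}-\frac r\epsilon\|\mathcal E\|^2-H(r)\;=\;T\sum_i\frac{d_i^+}{u_i}-O_p(N+T).
\end{aligned}\tag{I.1}
$$

If $r>r^o$, drop the nonnegative sum and use (ii).

If $r<r^o$, Ky Fan's principle gives $T\sum_id_i^+\ge T\sum_i(v_i(\hat P_r)-v_i(\ddot P_{r^o}))\ge s_{r^o}^2$. Since $s_{r^o}\ge s_{r^o}(F\Lambda')-\|\mathcal E\|$, Assumptions A and B and Condition E yield $s_{r^o}^2\ge\delta NT$ w.p.a.1 for some $\delta>0$. Using $d_i^+\le u_i$ and then the Cauchy–Schwarz inequality, we obtain
$$\frac1N\sum_i\frac{d_i^+}{u_i}\ge\frac1N\sum_i\left(\frac{d_i^+}{u_i}\right)^2\ge\frac{(N^{-1}\sum_id_i^+)^2}{N^{-1}\sum_iu_i^2}\ge\frac{\delta^2}{N^{-1}\sum_iu_i^2}.$$
The denominator is $O_p(1)$, because $u_i\le\epsilon+2K^2\|F\|^2/T+2\|e_i\|^2/T$ and the errors have bounded fourth moments. Thus the right-hand side of (I.1), divided by $NT$, is positive and bounded away from zero in probability. Now use (i). ∎

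# 8 Appendix II: Proof of Theorem 2

The hypotheses of Theorem 2 are in force throughout this appendix. Write $M=I-P_F$. As in Lemma 1 of Bai and Ng (2020), Assumption C gives
$$E\|\mathcal E\|^4\le\sum_{s,t}E\Big(\sum_ie_{is}e_{it}\Big)^2=O(N^2T+NT^2).$$
Hence $\|\mathcal E\|=o_p(\sqrt{NT})$, $\|X\|=O_p(\sqrt{NT})$, and $s_{r^o}^2\ge\delta NT$ w.p.a.1. Assumptions A and D give $\|P_F\mathcal E\|=O_p(\sqrt N)$.

**Lemma II.1** *Let $P$ be any of the $m+1$ projections computed with $r\le r^o$ factors.*

*(i) W.p.a.1, $a/2\le v_i(P)\le b$ for all $i$.*

*(ii) If $r=r^o$, then $\max_i|v_i(P)-\sigma_i^2|\xrightarrow{p}0$ and $\|(P-P_F)X\|\le O_p(\sqrt T)+o_p(1)\|\mathcal E\|$.*

**Proof:** We use induction on the number of reweightings. The projection $P$ comes from $A=XWX'$, where $W=I$ initially. By part (i) for the preceding projection, $\|W\|$ and $\|W^{-1}\|$ are $O_p(1)$.

(i) The $r$-th eigenvalue of $A$ is at least $s_{r^o}^2/\|W^{-1}\|$, and $MA=M\mathcal EWX'$. Therefore
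$$\|MP\|\le\|W^{-1}\|\,\|\mathcal EWX'\|/s_{r^o}^2=o_p(1).\tag{II.1}$$
The claim follows from Assumption V and $\|x_i\|\ge\|(I-P)x_i\|\ge\|Mx_i\|-\|MP\|\|x_i\|$.

(ii) Since the ranks are equal, $\|P-P_F\|=\|MP\|$, which proves the first claim. By that claim for the preceding projection, $\|W-W_0\|=o_p(1)$, where $W_0$ is $I$ or $\operatorname{diag}[\sigma_i^{-2}]$. Thus $\|WX'-W_0\Lambda F'\|=o_p(\sqrt{NT})$. Assumptions B and C.3 give $E\|\mathcal EW_0\Lambda\|_F^2=O(NT)$, so
$$\|\mathcal EWX'\|\le O_p(T\sqrt N)+o_p(\sqrt{NT})\|\mathcal E\|.$$
Insert this in (II.1) and multiply by $\|X\|$. ∎

For $r>r^o$, write $G(r)=L(\ddot P_{r^o})-L(\hat P_r)$ and $s=s_{r^o+1}$.

**Lemma II.2** *(i) $G(r)\ge s^2/b$ w.p.a.1.*

*(ii) $G(r)\ge T\sum_i\big(\ln[\ddot\sigma_i^2(r^o)/\hat\sigma_{fi}^2(r)]-m\big)^+$.*

**Proof:** (i) The differences $\ddot\sigma_i^2(r^o)-\ddot\sigma_i^2(r)$ are nonnegative and sum to at least $s^2/T$. Apply Lemma I.1 and $\ln(u/v)\ge(u-v)/u$.

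(ii) Fix any set $J$ of series. Passing from $\ddot P_{r^o}$ to $\ddot P_r$ lowers $L$ by at least $T\sum_{i\in J}\ln[\ddot\sigma_i^2(r^o)/\ddot\sigma_i^2(r)]$. In each reweighting, the ratios $y_i=v_i(P^*)/v_i(P)$ satisfy $\sum_i(y_i-1)\le0$, so $L$ falls by at least
$$T\sum_i(y_i-1-\ln y_i)\ge T\sum_{i\in J}(-1-\ln y_i).$$
Add these $m+1$ bounds, and let $J$ index the positive terms in (ii). ∎

**Lemma II.3** *W.p.a.1,*

*(i) $\|\mathcal E\|\le2s+O_p(\sqrt{N+T})$;*

*(ii) $L(\hat P_{r^o})-L(\hat P_r)\ge\frac34G(r)-O_p(N+T)$.*

**Proof:** (i) The matrix $Y=(I-\ddot P_{r^o})X$ has norm $s$, and $\mathcal E=Y+P_F\mathcal E+(\ddot P_{r^o}-P_F)X$. Apply Lemma II.1(ii).

(ii) Put $D=(\hat P_{r^o}-\ddot P_{r^o})X$. Lemma II.1(ii) and part (i) give $\|D\|\le O_p(\sqrt{N+T})+o_p(1)s$. Let $Q$ project onto the range of $D$, whose dimension is at most $2r^o$. In terms of the columns of $Y$ and $D$,
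$$T\big(v_i(\ddot P_{r^o})-v_i(\hat P_{r^o})\big)=\|Y_i\|^2-\|Y_i-D_i\|^2\le2\|QY_i\|\|D_i\|.$$
By Lemma II.1(i) and $\ln y\le y-1$, w.p.a.1,
$$L(\ddot P_{r^o})-L(\hat P_{r^o})\le\frac4a\|QY\|_F\|D\|_F\le\frac{8r^o}{a}s\|D\|\le\frac{s^2}{4b}+O_p(N+T).$$
Subtract this from $G(r)$ and use Lemma II.2(i). ∎

**Proof of Theorem 2:** Sufficiency is Theorem 1. For necessity, fix $r$ with $r^o<r\le r_{\max}$ and put $Z=[L(\hat P_{r^o})-L(\hat P_r)]/(N+T)$.

Suppose that $Z^+$ is not $O_p(1)$. Then there are $\pi>0$ and a subsequence whose $k$-th member has $\min\{N,T\}\ge k^2$ and $\Pr(Z>kr)\ge\pi$. Let $\kappa=k$ at that member and $\kappa=\min\{N,T\}^{1/2}$ off the subsequence. The penalty $g(j,N,T)=j\kappa(N+T)$ is admissible, yet $\Pr(MSC(r)<MSC(r^o))\ge\pi$ along the subsequence. This contradicts consistency.

Hence $G(r)=O_p(N+T)$ by Lemma II.3(ii). Lemmas II.2(i) and II.3(i) now give Condition E. Take $\epsilon=ae^{-m}/2$. By Lemmas II.1(i) and II.2(ii), w.p.a.1 we have $H(r)\le G(r)$ for $r>r^o$ and $H(r)=0$ for $r\le r^o$. This gives Condition H. ∎

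# 9 Appendix III: Proof of Proposition 1

In each design, the rows of $\mathcal E$ are i.i.d. $N(0,\Omega)$ and independent of $F$. The entries of $\Omega$ lie in $[0,2]$ and sum to at most $2N$. This gives Assumptions A, B, C.1–C.4 and D. For C.5, note that $\sum_ie_{is}e_{it}$ is a Gaussian quadratic form with variance at most $2\operatorname{tr}\Omega^2\le8N$. The fourth central moment of such a form is at most 15 times its squared variance.

With $\sigma_i^2=\Omega_{ii}$, we have $Tv_i(P_F)/\sigma_i^2\sim\chi^2_{T-1}$ and $\|x_i\|^2/(\lambda_i^2+\sigma_i^2)\sim\chi^2_T$. Exponential tail bounds and $\ln N/T\to0$ give Assumption V. Admissibility follows from Section 3.

Since $X$ has a density, the Step 1 estimates are almost surely positive. A zero final estimate at $r=2$ would make $MSC(2)=-\infty$ and would not affect the conclusions in (b) and (c).

**(a)** Condition E follows from $E\|\mathcal E\|\le\sqrt N+\sqrt T$ (Davidson and Szarek, 2001). Lemma II.1 gives Condition H for $r=1$, so fix $r\ge2$.

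The law of $X$ is invariant under orthogonal transformations of $\mathbb R^N$ that fix $\Lambda$. For its $j$-th unit right singular vector $y_j$, $j\le r$, the component orthogonal to $\Lambda$ therefore has a uniformly distributed direction, up to sign. The entries of $\Lambda/\|\Lambda\|$ are at most $(N-1)^{-1/2}$, so $\max_i|y_{ji}|\xrightarrow{p}0$. By Lemma II.1(ii),
$$\ddot\sigma_i^2(r)=\ddot\sigma_i^2(1)-\sum_{j=2}^rs_j^2y_{ji}^2/T=1+o_p(1)$$
uniformly in $i$. Thus $\|W-I\|=o_p(1)$ in Step 2.

The spectral distribution of $\mathcal E'\mathcal E/T$ converges to a law with upper endpoint $(1+\sqrt\rho)^2$ (Marchenko and Pastur, 1967). Since $s_r\ge s_{r+1}(\mathcal E)$, the $r$-th eigenvalue of $A=XWX'$ is at least $T[(1+\sqrt\rho)^2-o_p(1)]$. For $q_i=Me_i/\|Me_i\|$, we have $\|X'q_i\|^2\sim\chi^2_{T+N-2}$. Hence, uniformly in $i$,
$$\|\hat P_rq_i\|^2\le\frac{q_i'Aq_i}{s_r(A)}\le\frac{1+\rho}{(1+\sqrt\rho)^2}+o_p(1).$$
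Applying (II.1) to the leading eigenvector of $A$ shows that $\|(I-\hat P_r)P_F\|=o_p(1)$. Because $x_i=\|Me_i\|q_i+P_Fx_i$, it follows that
$$\min_i\hat\sigma_{fi}^2(r)\ge\frac{2\sqrt\rho}{(1+\sqrt\rho)^2}-o_p(1).$$
This gives Condition H. ∎

**(b)** Let $\iota$ be the indicator vector of the $n=\lfloor\sqrt N\rfloor$ perfect squares. Then
$$\|\mathcal E\|^2\ge\|\mathcal E\iota\|^2/n\sim(1+n)\chi^2_T.$$
So $\|\mathcal E\|^2\ge N^{3/2}/2$ w.p.a.1, and Condition E fails. By Lemmas II.3 and II.2(i), $L(\hat P_1)-L(\hat P_2)$ exceeds a positive multiple of $N^{3/2}$ w.p.a.1. Both penalties increase by only $O(N\ln N)$. ∎

**(c)** Here $\|\mathcal E'\mathcal E/T-\Omega\|_F^2=O_p(N^2/T)=o_p(1)$. So Condition E holds, and $s_2^2/T\le2+o_p(1)$.

Consider any positive diagonal $W$, scaled so that $\max_{i\ge2}W_{ii}=1$, with $w=W_{11}\ge1$. Let $P$ project onto the two leading eigenvectors of $XWX'$. Let $S=W^{1/2}X'XW^{1/2}/T$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenvectors $y_j$.

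Removing the factor and setting the first column to zero changes $XW^{1/2}$ by a matrix of rank at most two. Weyl's inequality therefore gives $\nu_3\le1+o_p(1)$. Also $S_{11}=w(2+o_p(1))$, and independence of $x_1$ from the other columns gives $\sum_{i\ge2}S_{1i}^2\le w\,O_p(N/T)$. These stochastic terms do not depend on $W$. Since $\sum_j(\nu_j-S_{11})^2y_{j1}^2=\sum_{i\ge2}S_{1i}^2$, we have, w.p.a.1,
$$v_1(P)=\frac1w\sum_{j\ge3}\nu_jy_{j1}^2\le\frac{\nu_3\sum_{i\ge2}S_{1i}^2}{w(S_{11}-\nu_3)^2}\le\frac{O_p(N^{-2})}{w^2}.\tag{III.1}$$

Taking $W=I$ gives $\ddot\sigma_1^2(2)=O_p(N^{-2})$. The nonnegative differences $\ddot\sigma_i^2(1)-\ddot\sigma_i^2(2)$ sum to $s_2^2/T\le2+o_p(1)$, and the first tends to 2 by Lemma II.1(ii). Hence $\min_{i\ge2}\ddot\sigma_i^2(2)\xrightarrow{p}1$.

The weights of Step 2 therefore have $1/w=O_p(N^{-2})$, and (III.1) gives $\hat\sigma_{f1}^2(2)=O_p(N^{-6})$. So Condition H fails. Lemmas II.2(ii) and II.3(ii) yield
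$$L(\hat P_1)-L(\hat P_2)\ge\tfrac92\,T\ln N-O_p(T).$$
The $BIC$ penalty increases by $(4+o(1))T\ln N$, and the $HQ_c$ penalty by $o(T\ln N)$. ∎

## References

Ahn, S.C. and A.R. Horenstein, 2013. Eigenvalue ratio test for the number of factors, Econometrica 81, 1203–1227.

Amengual, D. and M.W. Watson, 2007. Consistent estimation of the number of dynamic factors in a large $N$ and $T$ panel, Journal of Business and Economic Statistics 25, 91–96.

Bai, J. and S. Ng, 2002. Determining the number of factors in approximate factor models, Econometrica 70, 191–221.

Bai, J. and S. Ng, 2006. Determining the number of factors in approximate factor models: Errata, manuscript.

Bai, J. and S. Ng, 2020. Simpler proofs for approximate factor models of large dimensions, arXiv:2008.00254.

Bunea, F., Y. She, and M.H. Wegkamp, 2011. Optimal selection of reduced rank estimators of high-dimensional matrices, Annals of Statistics 39, 1282–1309.

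Choi, I. and H. Jeong, 2012. Model selection for factor analysis: Some new criteria and performance comparisons, draft of December 26, Sogang University.

Choi, I. and H. Jeong, 2019. Model selection for factor analysis: Some new criteria and performance comparisons, Econometric Reviews 38, 577–596.

Davidson, K.R. and S.J. Szarek, 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. North-Holland, Amsterdam, 317–366.

Gagliardini, P., E. Ossola, and O. Scaillet, 2019. A diagnostic criterion for approximate factor structure, Journal of Econometrics 212, 503–521.

Horn, R.A. and C.R. Johnson, 1991. Topics in Matrix Analysis. Cambridge: Cambridge University Press.

Marchenko, V.A. and L.A. Pastur, 1967. Distribution of eigenvalues for some sets of random matrices, Mathematics of the USSR-Sbornik 1, 457–483.

Moon, H.R. and M. Weidner, 2015. Linear regression for panel with unknown number of factors as interactive fixed effects, Econometrica 83, 1543–1579.

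Nguyen, H.D. and K. Hirose, 2026. Consistency of the Bayesian information criterion for model selection in exploratory factor analysis, arXiv:2604.07998.

Oberhofer, W. and J. Kmenta, 1974. A general procedure for obtaining maximum likelihood estimates in generalized regression models, Econometrica 42, 579–590.

Onatski, A., 2010. Determining the number of factors from empirical distribution of eigenvalues, Review of Economics and Statistics 92, 1004–1016.
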